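# Identification and Optimal Inference Under Endogenous Generative Exposure Mappings Without Instruments

Claude

*Autonomous unpublished manuscript*

*Abstract:* Learning whether and how an exposure drives an outcome is hardest when unmeasured factors influence both. We study the noise-perturbed generative exposure mapping $Y=g(X)+\epsilon$ with $\epsilon$ dependent on $X$, and its extension to heterogeneous effects, using no instrument, covariate or parametric form. The structural assumption is that the mean potential outcome is $\beta$-smooth in the dose and in the rank of the exposure received. We show that the causal effect is identified exactly where the quantile function of the exposure is not $\beta$-smooth. When the exposure is a nowhere smooth monotone function of a latent index with a Gaussian component, counterfactual distributions and causal direction are identified under otherwise arbitrary hidden confounding. We construct confidence intervals that are valid in finite samples whether or not the effect is identified. Their length is optimal, up to a constant, for every exposure density bounded away from zero. When the quantile function has exact smoothness $\gamma\in(1,\beta)$, we find the minimax rates for pointwise effects, average effects and the entropy-based asymmetry coefficient. The last two equal $n^{-(\beta-\gamma)/(2\beta)}$.

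## 1. Introduction

In observational studies, the disturbance in an outcome is seldom unrelated to the exposure. Purkayastha and Song (2023) describe an ordering between two variables by a *generative exposure mapping* (GEM) $Y=g(X)$, and quantify it by the asymmetry coefficient $C_{X\to Y}=H(X)-H(g(X))$, where $H$ is differential entropy. Their *noise-perturbed GEM* (NPGEM) is $Y=g(X)+\epsilon$. They give conditions under which noise preserves the sign of the entropy difference. They leave endogenous noise as an open problem and suggest an instrumental variable. This paper determines when $g$ and $C_{X\to Y}$ can be recovered under endogenous noise of any size with no instrument, and how accurately.

Our starting point is their orthogonality assumption, which goes back to Daniušis et al. (2010): the log-slope of a mechanism is uncorrelated with the density of its input. Let $F$ and $f$ be the distribution function and density of $X$, and write $\mathbb E(\epsilon\mid X)=\kappa(F(X))$. Then
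$$\frac{d}{dx}\mathbb E(Y\mid X=x)=g'(x)+\kappa'(F(x))\,f(x).\tag{1.1}$$
Endogeneity puts a copy of the density into the observed slope. If $g$ and $\kappa$ are smooth and $f$ is irregular, this copy can be recognized and removed.

Several lines of work are related. Park and Gupta (2012) and Breitung, Mayer and Wied (2022) correct endogeneity through the rank of the exposure, with $g$ linear and $\kappa$ known up to scale. Imbens and Newey (2009) treat rank controls nonparametrically but need an instrument. The regression kink design (Card et al., 2015) uses a known kink and an observed running variable. Caetano et al. (2025) also relate selection bias to the exposure density, and obtain identification from a mass point. Janzing and Schölkopf (2018) use independence of mechanisms to measure confounding in multivariate linear models.

The closest results concern spatial confounding, where the confounder is a function of an observed location. Datta and Stein (2025) characterize when a linear slope between Gaussian fields is consistently estimable. Huang (2026, Theorem 6) shows by local inversion that a smooth nonlinear effect is identified when the spatial covariate is rough enough. Our Theorem 1 rests on the same inversion idea.

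In our setting only $(X,Y)$ is observed, and the effect may interact with the confounder. We first characterize identification, and then extend it to whole counterfactual distributions and to causal direction. Our main results, Theorems 5–7, give the statistical limits of the problem. A single procedure is valid for every exposure distribution, and is optimal up to a constant for each one whose density is bounded below. For a mechanism of smoothness $\beta$ and a quantile function of exact smoothness $\gamma<\beta$, the minimax rates are $n^{-p}$ for the effect at a point and $n^{-q}$ for average effects and $C_{X\to Y}$, where
$$p=\frac{(\beta-1)(\beta-\gamma)}{2\beta(\beta-1)+\beta-\gamma},\qquad q=\frac{\beta-\gamma}{2\beta}.\tag{1.2}$$
To our knowledge these rates are new. The procedure builds on the optimal recovery method of Donoho (1994). The rates come from a Markov-type inequality for polynomials on a rough curve, applied at two scales.

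Section 2 sets up the model. Section 3 characterizes identification, and Section 4 treats arbitrary hidden confounders. Section 5 develops estimation and inference. All proofs are in the Supplementary Materials.

## 2. Preliminaries

We first describe the model and then fix our notions of smoothness.

### 2.1 The endogenous generative exposure mapping setup

Let $X$ take values in an open interval $\mathcal X$ on which $F$ is continuous and strictly increasing. Write $Q=F^{-1}$ for the quantile function and $U=F(X)$ for the rank, which is uniform on $(0,1)$. Let $\mu(x,u)$ be the mean outcome that units of rank $u$ would have if given dose $x$. We call $\mu$ the *response surface*. The observed outcome satisfies
$$Y=\mu(X,U)+e,\qquad \mathbb E(e\mid X)=0.\tag{2.1}$$
Dependence of $\mu$ on $u$ is confounding. The NPGEM $Y=g(X)+\epsilon$ with $\mathbb E\epsilon=0$ is the *additive* case
$$\mu(x,u)=g(x)+\kappa(u),\qquad \kappa(u)=\mathbb E(\epsilon\mid U=u).\tag{2.2}$$

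Our target is the marginal causal effect among units at dose $x$,
$$\tau(x)=\partial_1\mu(x,F(x)),$$
where $\partial_j$ is the derivative in the $j$-th argument. In an NPGEM, $\tau=g'$. If moreover $g'>0$, we put
$$C_{X\to Y}=-\mathbb E\log g'(X),$$
which equals $H(X)-H(g(X))$ whenever $H(X)$ is finite.

The data reveal $\mu$ only on the curve $\Gamma=\{(Q(u),u):0<u<1\}$, through
$$M(u)=\mathbb E(Y\mid U=u)=\mu(Q(u),u).$$
The effect $\tau$ is a derivative in a direction that leaves this curve.

**Definition 1.** A quantity is *identified* in a class of response surfaces if it takes the same value at any two members of the class that agree on $\Gamma$.

### 2.2 Basic smoothness concepts

For $\beta>1$ put $k=\lceil\beta\rceil-1$. The Hölder norm $\|\nu\|_\beta$ is the maximum of the sup norms of the partial derivatives of $\nu$ of orders $0,\dots,k$ and the $(\beta-k)$-Hölder constants of those of order $k$. A function is $C^\beta$ on an open set if this norm is locally finite, and $C^\infty$ has its usual meaning. A function is *nowhere* $C^\beta$ if it is $C^\beta$ on no open interval.

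We write $a\lesssim b$ when $a$ is at most a constant times $b$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on the parameters $\beta,\gamma,K,L,\sigma,\alpha$ of Section 5.

## 3. Asymmetry in endogenous GEMs

We begin with a necessary and sufficient condition for identification. It involves only the marginal law of the exposure.

**Theorem 1.** *Let $1<\beta\le\infty$, $x_0\in\mathcal X$ and $u_0=F(x_0)$. The following are equivalent.*

*(a) $\tau(x_0)$ is identified among all $C^\beta$ response surfaces on $\mathcal X\times(0,1)$.*

*(b) $g'(x_0)$ is identified among NPGEMs with $g,\kappa\in C^\beta$.*

*(c) $Q$ is not $C^\beta$ on any neighbourhood of $u_0$.*

**Corollary 1.** *Consider NPGEMs with $g,\kappa\in C^\beta$, $g'>0$ and $\mathbb E|\log g'(X)|<\infty$. If $Q$ is nowhere $C^\beta$, then $g$ and $C_{X\to Y}$ are identified. Otherwise, every real number is the asymmetry coefficient of such an NPGEM with the same law of $(X,Y)$.*

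**Remark 1.** If $Q$ has unequal one-sided derivatives at $u_0$, the chain rule gives
$$\tau(x_0)=\frac{M'(u_0+)-M'(u_0-)}{Q'(u_0+)-Q'(u_0-)}.\tag{3.1}$$
This is the regression kink formula, with the rank replacing the running variable. Theorem 1 says that any other failure of smoothness also identifies the effect.

**Remark 2.** Smoothness in $u$ is a substantive assumption. It says that the irregularities of the exposure distribution are created by the assignment of doses. It can fail when they are inherited from a confounder. Section 4 gives a general model in which it holds automatically.

Theorem 1 asks the mechanism to be smoother than $Q$. When $Q$ is $C^1$, the construction in its proof shows that $\tau$ is not identified among $C^1$ surfaces. That construction, however, tailors $\kappa$ to $Q$. The next result shows that independence of the two can replace the gap in smoothness.

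For an interval $I=[l,r]$ with midpoint $c$ and length $h$, put
$$\xi_I=Q(c)-\frac{Q(l)+Q(r)}2+\frac h8\{Q'(r)-Q'(l)\},\qquad d_I=M(c)-\frac{M(l)+M(r)}2 .$$
Both are determined by the law of $(X,Y)$.

**Theorem 2.** *Let $W$ be a Brownian motion and $s>0$, and let*
$$Q(u)=u+s\Big(\int_0^uW-u\int_0^1W\Big),$$
*conditioned on $Q'>0$ on $[0,1]$. Let $\mu$ be any continuously differentiable function on $\mathbb R^2$, fixed or drawn independently of $Q$. For every dyadic interval $J\subset[0,1]$, as $j\to\infty$,*
$$\frac{\sum_I\xi_Id_I}{\sum_I\xi_I^2}\ \overset{\mathcal P}{\longrightarrow}\ \frac1{|J|}\int_J\tau(Q(u))\,du,$$
*where the sums run over the dyadic intervals $I\subset J$ of length $2^{-j}$.*

The fine fluctuations $\xi_I$ thus act as instruments. Datta and Stein (2025) use a similar regression of local differences for a constant slope.

## 4. Asymmetry in the presence of arbitrary hidden confounders

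We now derive smoothness in the rank from a model of exposure assignment. Let $Y(x)$ be the potential outcome at dose $x$, so that $Y=Y(X)$.

### 4.1 Counterfactual distributions

**Assumption 1.** We have $X=\psi(A+\eta)$, where $\psi$ is continuous and strictly increasing, and $\eta$ is a nondegenerate normal variable independent of $(A,Y(\cdot))$. The paths $x\mapsto Y(x)$ are $C^\infty$. On each compact subset of $\mathcal X$, the sup norm of each derivative of positive order has finite moments of all orders.

The link $\psi$, the variance of $\eta$ and the joint law of $(A,Y(\cdot))$ are unknown. The unobserved $A$ may summarize any number of confounders, and may affect both the level and the shape of $Y(\cdot)$.

**Theorem 3.** *Under Assumption 1, if $\psi$ is nowhere $C^\infty$, then the law of $(X,Y)$ determines the joint law of $(X,Y(x))$ for every $x\in\mathcal X$.*

The condition on $\psi$ is equivalent to $Q$ being nowhere $C^\infty$, so it is a property of the observed distribution.

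### 4.2 Causal direction

Consider the post-nonlinear model of Zhang and Hyvärinen (2009), enlarged by hidden confounders:
$$X=\psi_1\{g_1(Y)+A_1+\eta_1\},\qquad Y=\psi_2\{g_2(X)+A_2+\eta_2\}.\tag{4.1}$$
The pair $(A_1,A_2)$ has an arbitrary law. The variables $\eta_1,\eta_2$ are nondegenerate normal, independent of each other and of $(A_1,A_2)$. The links are continuous and strictly increasing. The functions $g_1,g_2$ are $C^\infty$, and at least one is constant. We say that $X\to Y$ if $g_2$ is not constant.

**Theorem 4.** *In (4.1), suppose that $\psi_1$ is nowhere $C^\infty$, and let $F_Y$ be the distribution function of $Y$. Then $X\to Y$ if and only if the continuous function*
$$u\mapsto\mathbb E\{F_Y(Y)\mid F(X)=u\}$$
*is not $C^\infty$ on $(0,1)$. Hence, if both links are nowhere $C^\infty$, the copula of $(X,Y)$ distinguishes among $X\to Y$, $Y\to X$ and the absence of an effect in either direction.*

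## 5. Estimation and inference

No finite sample can confirm that $Q$ is nowhere smooth, so inference should remain valid when identification is weak or absent. We observe independent copies $(X_i,Y_i)$, $i\le n$, from (2.1).

**Assumption 2.** We have $\mathcal X=(0,1)$, $\|\mu\|_\beta\le L$ on $[0,1]^2$, and $\mathbb E(e^2\mid X)\le\sigma^2$, where $1<\beta<\infty$ and $L,\sigma>0$.

### 5.1 Rank-based estimation

For a probability measure $\pi$ on $[0,1]$, define
$$\theta(\nu)=\int\partial_1\nu(x,F(x))\,\pi(dx),\qquad\theta=\theta(\mu).$$
A point mass gives $\tau(x_0)$. In an NPGEM, the uniform law on $[x_1,x_2]$ gives $\{g(x_2)-g(x_1)\}/(x_2-x_1)$.

Let $F_n$ be the empirical distribution function of the exposures. For $w\in\mathbb R^n$, with Euclidean norm $\|w\|$, put
$$B(w)=\sup_{\|\nu\|_\beta\le1}\Big|\sum_{i=1}^nw_i\,\nu(X_i,F_n(X_i))-\int\partial_1\nu(x,F_n(x))\,\pi(dx)\Big|.$$
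Let $\hat w$ be the minimizer of the convex function $B(w)+\|w\|$ that has least norm, and set
$$\hat\theta=\sum_{i=1}^n\hat w_iY_i .$$
This estimator uses $\beta$, but needs no bandwidth and no knowledge of $Q$, $L$ or $\sigma$.

For an error level $\alpha\in(0,1/4]$, put $\rho=\min(1,\beta-1)$, $d=\{\log(4/\alpha)/2\}^{1/2}$ and
$$\ell=L\,B(\hat w)+\big(\sigma\sqrt{2/\alpha}+Ld\big)\|\hat w\|+L(d/\sqrt n)^\rho.\tag{5.1}$$
The difficulty of the problem is measured by the modulus
$$\omega(\delta)=\sup\{\theta(\nu):\|\nu\|_\beta\le1,\ \|\nu\|_\Gamma\le\delta\},\qquad\|\nu\|_\Gamma^2=\int_0^1\nu(Q(u),u)^2\,du .$$

**Theorem 5.** *Let Assumption 2 hold.*

*(a) For every $n$ and $Q$, we have $\mathbb P(|\hat\theta-\theta|\le\ell)\ge1-\alpha$. This remains true if $\pi$ depends on $X_1,\dots,X_n$.*

*(b) If $\pi$ is fixed and $Q$ is $K$-Lipschitz, then $\mathbb E(\hat\theta-\theta)^2+\mathbb E\ell^2\lesssim\omega(n^{-1/2})^2$.*

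*(c) Let $\pi$ be fixed, $Q$ known, and $e\sim N(0,\sigma^2)$ independent of $X$. Every estimator $\tilde\theta$ satisfies*
$$\sup_{\|\mu\|_\beta\le L}\mathbb E|\tilde\theta-\theta|\gtrsim\omega(n^{-1/2}).$$
*Every interval with coverage at least $1-\alpha$ on $\{\|\mu\|_\beta\le L\}$ has expected length $\gtrsim\omega(n^{-1/2})$ at each $\mu$ with $\|\mu\|_\beta\le L/2$.*

The Lipschitz condition holds whenever $f\ge1/K$. For known design points, the link between linear estimators, intervals and the modulus is due to Donoho (1994); see also Low (1997) and Armstrong and Kolesár (2018). Here the ranks are unknown, and $F_n$ is rough even when $F$ is smooth. The term $Ld\|\hat w\|$ in (5.1) protects against this spurious roughness at the cost of a constant factor.

**Corollary 2.** *Let $Q$ be Lipschitz and let $\pi$ be concentrated on $(0,1)$. If $\tau(x)$ is identified for $\pi$-almost every $x$, then $\mathbb E\ell\to0$. Otherwise no estimator of $\theta$ is uniformly consistent.*

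### 5.2 Minimax rates

We evaluate the modulus under a two-sided regularity condition, similar to the self-similarity condition of Giné and Nickl (2010). Write $\operatorname{osc}_I\varphi=\sup_I\varphi-\inf_I\varphi$.

**Definition 2.** Let $\gamma>1$ be a non-integer and $m=\lfloor\gamma\rfloor$. We call $Q$ *$\gamma$-rough* if, for some $K$, we have $\|Q\|_\gamma\le K$, $Q'\ge1/K$, and
$$\operatorname{osc}_IQ^{(m)}\ge|I|^{\gamma-m}/K\quad\text{for every interval }I\subset[0,1].$$

For $\gamma<2$, this says that $f$ is bounded above and below and that $\operatorname{osc}_If\asymp|I|^{\gamma-1}$. An example is
$$Q'(u)\propto1+c\sum_{j\ge0}2^{-j(\gamma-1)}\sum_{0\le i<2^j}\pm\Lambda(2^ju-i),$$
with $\Lambda$ the tent function on $[0,1]$, arbitrary signs and small $c>0$.

**Theorem 6.** *Let $p$ and $q$ be as in (1.2).*

*(a) If $Q$ is $\gamma$-rough with $\gamma<\beta$ and $\pi$ is a point mass, then $\omega(n^{-1/2})\asymp n^{-p}$, uniformly in its location.*

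*(b) If $Q$ is $\gamma$-rough with $\gamma<\beta$ and $\pi$ has a density bounded by $K$, then $\omega(n^{-1/2})\asymp n^{-q}$.*

*(c) Suppose instead that $Q$ has finite $\beta$-Hölder norm on each side of some $u_0\in(0,1)$, that $Q'\ge1/K$, and that $Q'(u_0+)\ne Q'(u_0-)$. If $\pi$ is the point mass at $Q(u_0)$, then $\omega(n^{-1/2})\asymp n^{-(\beta-1)/(2\beta+1)}$, with constants depending on $Q$.*

*These are the minimax rates. The upper bounds hold in the general model (2.1) with $Q$ unknown, and the lower bounds hold already for NPGEMs with $Q$ known.*

**Remark 3.** The rate in (c) is the optimal rate for a regression derivative with no confounding (Stone, 1980), and $n^{-p}$ approaches it as $\gamma\downarrow1$. As $\gamma\uparrow\beta$ both $p$ and $q$ tend to zero, and for $\gamma\ge\beta$ identification fails. As $\beta\to\infty$ both tend to $1/2$.

**Remark 4.** Two scales produce $p$. Effect and confounding are separated on short cells, and the results are pooled over a longer window on which the effect is regular. The same argument with a single scale gives only $n^{-(\beta-\gamma)/(2\beta+1)}$.

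**Remark 5.** Infinitely fine roughness is not needed at a given sample size. Let $\delta=n^{-1/2}$, and let a $K$-Lipschitz $Q$ lie within $\delta$ of a $\gamma$-rough $Q^*$ in sup norm. Then $\|\nu\|_{\Gamma^*}\le\|\nu\|_\Gamma+\delta$ for $\|\nu\|_\beta\le1$, and $|F-F^*|\le K\delta$. Hence $\omega(\delta)\le\omega^*(2\delta)+(K\delta)^\rho$, and the upper bounds in (a) and (b) persist.

### 5.3 Testing for asymmetry in endogenous GEMs using $C_{X\to Y}$

The coefficient is nonlinear in $g$, so we linearize it by data-splitting. Consider an NPGEM satisfying Assumption 2 with $L>1$ and $g'\ge1/L$. Split $2n$ observations into halves $\mathcal D_1$ and $\mathcal D_2$.

For each $x$, apply Section 5.1 to $\mathcal D_1$ with the point mass at $x$. Let $\tilde\tau(x)$ be the estimate truncated to $[1/L,L]$, and let $\ell_1(x)$ be the half-length (5.1).

With sums running over $\mathcal D_2$, put $S=n^{-1}\sum_i1/\tilde\tau(X_i)$, and let $\pi$ place mass $1/\{nS\tilde\tau(X_i)\}$ at $X_i$. Compute $\hat\theta$ and $\ell$ from $\mathcal D_2$ for this $\pi$, and define
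$$\hat C_{X\to Y}=1-S\hat\theta-\frac1n\sum_i\log\tilde\tau(X_i),\qquad \Delta=S\ell+\log L\,\sqrt{\frac{2\log(2/\alpha)}{n}} .$$

**Theorem 7.** *For every $n$ and $Q$, the interval*
$$\Big[\hat C_{X\to Y}-\Delta,\ \ \hat C_{X\to Y}+\Delta+\frac{L^2}{n}\sum_i\ell_1(X_i)^2\Big]$$
*contains $C_{X\to Y}$ with probability at least $1-3\alpha$. If $Q$ is $\gamma$-rough with $\gamma<\beta$, its expected length and $\mathbb E|\hat C_{X\to Y}-C_{X\to Y}|$ are both $\lesssim n^{-q}$. Every estimator has worst-case mean absolute error $\gtrsim n^{-q}$, even when $Q$ is known.*

We conclude that $C_{X\to Y}>0$ when the interval lies above zero, and that $C_{X\to Y}<0$ when it lies below. These are the contracting and expanding alternatives of Purkayastha and Song (2023), now tested for the noise-free coefficient under endogenous noise.

## 6. Concluding remarks

When confounding is smooth in the rank, irregularities of the exposure distribution identify the causal effect, and their strength determines the optimal accuracy. Neither effect heterogeneity nor an unknown exposure distribution changes the rates.

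The results have limits. The intervals require $\beta$, $L$ and $\sigma$, which are best reported as sensitivity parameters. Theorem 3 uses analytic continuation, and we claim no rate for counterfactuals far from $\Gamma$. The weights solve a convex problem whose numerical implementation we have not studied. Continuous covariates and multivariate exposures are natural next steps.

## Supplementary Materials

### Section I (Proofs for Section 3)

**Proof of Theorem 1.** Assume (c), and let $\nu$ be the difference of two $C^\beta$ surfaces that agree on $\Gamma$. Suppose that $\partial_1\nu(x_0,u_0)\neq0$. By the implicit function theorem, the zeros of $\nu$ near $(x_0,u_0)$ form a graph $x=G(u)$. The equation $G'(u)=-(\partial_2\nu/\partial_1\nu)(G(u),u)$ shows that $G$ is $C^\beta$. Since $Q$ is continuous, $Q=G$ near $u_0$, contrary to (c). So (c) implies (a), which implies (b).

Now suppose that $Q$ is $C^\beta$ on an open interval $J\ni u_0$. Let $g_0$ be a $C^\beta$ function whose derivative has compact support in $Q(J)$, centred so that $\mathbb Eg_0(X)=0$. Then $g_0\circ Q$ is $C^\beta$ on $(0,1)$, because it is locally constant outside a compact subset of $J$. Replacing $(g,\epsilon)$ by $(g+g_0,\ \epsilon-g_0(X))$ leaves $(X,Y)$ unchanged and replaces $\kappa$ by $\kappa-g_0\circ Q$. Since $g_0'(x_0)$ is arbitrary, (b) fails. ∎

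**Proof of Corollary 1.** If $Q$ is nowhere $C^\beta$, Theorem 1 identifies $g'$, and $\mathbb Eg(X)=\mathbb EY$ fixes the constant. Otherwise, use the preceding construction with $g_0'=g'(e^{t\chi}-1)$, where $\chi\ge0$ is a nonzero smooth function with compact support in $Q(J)$. The new slope $g'e^{t\chi}$ is positive. The new coefficient is $C_{X\to Y}-t\,\mathbb E\chi(X)$, and $t\in\mathbb R$ is arbitrary. ∎

**Proof of Theorem 2.** By independence we may treat $\mu$ as fixed. Convergence in probability survives conditioning on an event of positive probability. We therefore drop the conditioning, reading $M(u)$ as $\mu(Q(u),u)$ and $\tau(Q(u))$ as $\partial_1\mu(Q(u),u)$.

Let $h=2^{-j}$. For a dyadic $I=[l,r]$ of length $h$, put $V_I(v)=\int_0^v\{W(l+y)-W(l)\}dy$ for $0\le v\le h$. These processes are independent, and
$$\xi_I=s\{V_I(h/2)-V_I(h)/2+hV_I'(h)/8\}.$$
For $v\le y\le h$,
$$\operatorname{Cov}\{V_I(v),V_I(y)\}=\frac{v^2(3y-v)}6,\qquad \operatorname{Cov}\{V_I(v),V_I'(h)\}=\frac{v^2}2,\qquad\operatorname{Var}V_I'(h)=h.$$
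It follows that $\xi_I$ is uncorrelated with $(V_I(h),V_I'(h))$ and has variance $v_h=s^2h^3/192$. Let $\mathcal G_j$ be generated by all these pairs. The $\xi_I$ are then independent $N(0,v_h)$ variables, independent of $\mathcal G_j$. The values of $Q$ and $Q'$ at multiples of $h$ are $\mathcal G_j$-measurable, and hence so is $Q(c)-\xi_I$.

Write $d_I=a_I+\xi_I\tau_I$, where
$$a_I=\mu(Q(c)-\xi_I,c)-\frac{M(l)+M(r)}2,\qquad \tau_I=\int_0^1\partial_1\mu(Q(c)-y\xi_I,c)\,dy .$$
The $a_I$ are $\mathcal G_j$-measurable. By uniform continuity of $Q'$, the point $(Q(c)-\xi_I,c)$ is within $o(h)$ of the midpoint of $(Q(l),l)$ and $(Q(r),r)$. Since $\nabla\mu$ is uniformly continuous on compact sets, almost surely
$$\max_I|a_I|=o(h),\qquad \max_I|\tau_I-\tau(Q(l))|=o(1).$$

There are $N=|J|/h$ cells in $J$, and $Nv_h$ is a constant multiple of $h^2$. Given $\mathcal G_j$, the variable $\sum_I\xi_Ia_I/(Nv_h)$ has mean zero and variance at most $\max_Ia_I^2/(Nv_h)$, which tends to zero. Also $\sum_I\xi_I^2/(Nv_h)\to1$ in probability. Finally, $\sum_I\xi_I^2\tau(Q(l))/(Nv_h)$ has conditional variance $O(1/N)$, and its conditional mean is a Riemann sum for the stated limit. ∎

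### Section II (Proofs for Section 4)

Let $X=\psi(Z)$ with $Z=A+\eta$, and let $\phi$ be the density of $\eta$. For a bounded random variable $\zeta$, the function $z\mapsto\mathbb E\{\zeta\phi(z-A)\}$ is entire, because $\phi$ is entire and bounded on horizontal strips. In particular, the distribution function $F_Z$ is an analytic diffeomorphism from $\mathbb R$ onto $(0,1)$. Hence $Q=\psi\circ F_Z^{-1}$ is nowhere $C^\infty$ exactly when $\psi$ is.

Now let $\zeta(\cdot)$ be a bounded random $C^\infty$ function whose derivatives have integrable sup norms on compact sets. Suppose that $(A,\zeta(\cdot))$ is independent of $\eta$. By Bayes' formula, the function
$$\mu_\zeta(x,u)=\frac{\mathbb E\{\zeta(x)\phi(z-A)\}}{\mathbb E\,\phi(z-A)},\qquad z=F_Z^{-1}(u),\tag{S1}$$
satisfies
$$\mathbb E\{\zeta(x)\mid U=u\}=\mu_\zeta(x,u),\qquad \mathbb E\{\zeta(X)\mid U=u\}=\mu_\zeta(Q(u),u).$$
It is $C^\infty$ by dominated convergence, and it is analytic in $u$.

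**Proof of Theorem 3.** We first show that if a real $C^\infty$ function $\nu$ vanishes on $\Gamma$, then so does $\partial_2\nu$. By Theorem 1, $\partial_1\nu=0$ on $\Gamma$. If $\partial_2\nu\ne0$ at a point of $\Gamma$, the implicit function theorem gives $F'=-\partial_1\nu/\partial_2\nu=0$ on an interval. This contradicts strict monotonicity of $F$. By induction, $\partial_2^j\nu=0$ on $\Gamma$ for all $j$.

Take two models satisfying Assumption 1 with the same law of $(X,Y)$. Fix $t\in\mathbb R$ and apply (S1) in each model to $\zeta(x)=\cos\{tY(x)\}$. The difference $\nu$ of the two surfaces vanishes on $\Gamma$. For each $x$, the analytic function $\nu(x,\cdot)$ therefore has all derivatives zero at $F(x)$, and so vanishes on $(0,1)$. The same holds with the sine. Thus the two models give the same conditional characteristic function of $Y(x)$ given $U$, and $X=Q(U)$ in both. ∎

**Proof of Theorem 4.** Suppose that $g_2$ is constant. Then $(Y,A_1)$ is independent of $\eta_1$. Formula (S1), with $A=g_1(Y)+A_1$ and $\zeta\equiv F_Y(Y)$, shows that the regression is $C^\infty$.

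Suppose that $g_2$ is not constant, so that $g_1$ is. The distribution function $\Psi$ of $g_2(X)+A_2+\eta_2$ is a Gaussian convolution. It therefore has bounded derivatives of all orders, and $\Psi'>0$. Put $\zeta(x)=\Psi\{g_2(x)+A_2+\eta_2\}$, so that $F_Y(Y)=\zeta(X)$. By (S1), $\partial_1\mu_\zeta(x,u)$ equals $g_2'(x)$ times a positive number.

If the regression $M_\zeta(u)=\mu_\zeta(Q(u),u)$ were $C^\infty$, then $\mu_\zeta$ and $(x,u)\mapsto M_\zeta(u)$ would be two $C^\infty$ surfaces agreeing on $\Gamma$. Theorem 1 would give $g_2'\equiv0$, a contradiction. The last claim follows by exchanging $X$ and $Y$. ∎

### Section III (Proofs for Section 5.1)

Dividing $\nu$ by $\lambda$ shows that $\omega(\lambda\delta)\le\lambda\omega(\delta)$ for $\lambda\ge1$. For the same reason, any $\nu$ with $\|\nu\|_\beta\lesssim1$ and $\|\nu\|_\Gamma\lesssim\delta$ gives $\omega(\delta)\gtrsim\theta(\nu)$.

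**Lemma 1.** *Suppose that $\|Q\|_\gamma\le K$ for a non-integer $\gamma\in(1,\beta)$, or that $\gamma=1$ and $Q$ is $K$-Lipschitz. For $0<h\le1$ there is a smooth $G$ on $[0,1]$ with*
$$\|Q-G\|_\infty\lesssim h^\gamma,\qquad\|G'\|_\infty\lesssim1,\qquad\|G\|_\beta\lesssim h^{\gamma-\beta}.$$
*Consequently $\omega(\delta)\gtrsim\delta^{1-\gamma/\beta}$ for all $\delta\le1$ and all $\pi$, and an additive $\nu$ achieves this bound.*

*Proof.* Let $m=\lfloor\gamma\rfloor$, so that $m\le k$. Extend $Q$ to $[-1,2]$ by its Taylor polynomials of degree $m$ at the endpoints, or by constants if $\gamma=1$. Take a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Let $G$ be the convolution of $Q$ with this kernel at bandwidth $h$.

Taylor's theorem gives $\|Q-G\|_\infty\lesssim h^\gamma$. The derivatives of $G$ up to order $m$ are bounded, and $|G^{(m)}(u)-G^{(m)}(v)|\lesssim|u-v|^{\gamma-m}$. Derivatives of the kernel integrate to zero, so $\|G^{(j)}\|_\infty\lesssim h^{\gamma-j}$ for $m<j\le k+1$. These bounds imply
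$$|G^{(k)}(u)-G^{(k)}(v)|\lesssim h^{\gamma-\beta}|u-v|^{\beta-k}.$$
Indeed, for $|u-v|\le h$ use the bound on $G^{(k+1)}$. For $|u-v|>h$ use the bound on $G^{(k)}$ if $k>m$, and the bound on increments if $k=m$.

Finally take $h=\delta^{1/\beta}$ and $\nu(x,u)=h^{\beta-\gamma}\{x-G(u)\}$. Then $\|\nu\|_\beta\lesssim1$, $\|\nu\|_\Gamma\lesssim\delta$ and $\theta(\nu)=\delta^{1-\gamma/\beta}$. ∎

**Proof of Theorem 5.** Put $\delta=n^{-1/2}$, $D=\|F_n-F\|_\infty$ and $T=1+\sqrt nD$. The inequality of Massart (1990) states that $\mathbb P(\sqrt nD>t)\le2e^{-2t^2}$. In particular, all moments of $T$ are bounded uniformly in $n$.

(a) Replacing $F$ by $F_n$ changes each $\mu(X_i,F(X_i))$ by at most $LD$, and changes $\theta$ by at most $LD^\rho$. Since $\sum_i|\hat w_i|\le\sqrt n\|\hat w\|$,
$$|\hat\theta-\theta|\le\Big|\sum_i\hat w_ie_i\Big|+L\sqrt nD\,\|\hat w\|+L\,B(\hat w)+LD^\rho.\tag{S2}$$
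Given the exposures, the first sum has mean zero and variance at most $\sigma^2\|\hat w\|^2$. Its absolute value therefore exceeds $\sigma\sqrt{2/\alpha}\,\|\hat w\|$ with probability at most $\alpha/2$. Also $\mathbb P(\sqrt nD>d)\le\alpha/2$. This proves (a).

(b) Write
$$\hat\omega=B(\hat w)+\|\hat w\|,\qquad \theta_n(\nu)=\int\partial_1\nu(x,F_n(x))\,\pi(dx),\qquad E\nu=\big(\nu(X_i,F_n(X_i))\big)_{i\le n}.$$
Give pairs $(\nu,z)$, with $z\in\mathbb R^n$, the norm $\max(\|\nu\|_\beta,\|z\|)$. On the subspace of pairs $(\nu,E\nu)$, the functional $\theta_n(\nu)$ has norm
$$\omega_n=\sup\{\theta_n(\nu):\|\nu\|_\beta\le1,\ \|E\nu\|\le1\}.$$
By the Hahn–Banach theorem it extends to a functional $\lambda(\nu)+w^\top z$ with $\|\lambda\|+\|w\|=\omega_n$. Since $\lambda(\nu)=\theta_n(\nu)-w^\top E\nu$, we have $\|\lambda\|=B(w)$. Hence $\hat\omega\le\omega_n$.

Let $\nu$ be admissible in the definition of $\omega_n$, and let $X_{(i)}$ be the order statistics. For $(i-1)/n<u\le i/n$ we have $|u-F(X_{(i)})|\le D$, and so
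$$|\nu(Q(u),u)-\nu(X_{(i)},i/n)|\le KD+1/n .$$
Thus $\|\nu\|_\Gamma\le\delta+KD+1/n\le(K+2)T\delta$. Also $|\theta_n(\nu)-\theta(\nu)|\le D^\rho\le T\delta^\rho$. Lemma 1 with $\gamma=1$ gives $\delta^\rho\le\delta^{1-1/\beta}\lesssim\omega(\delta)$. Therefore
$$\hat\omega\le\omega\{(K+2)T\delta\}+T\delta^\rho\lesssim T\,\omega(\delta).\tag{S3}$$
This bound holds pathwise, for every $\pi$. Together with (S2) and (5.1), it gives
$$\mathbb E\{(\hat\theta-\theta)^2\mid X_1,\dots,X_n\}+\ell^2\lesssim T^4\omega(\delta)^2.\tag{S4}$$
Taking expectations proves (b).

(c) Choose $\nu$ with $\|\nu\|_\beta\le1$, $\|\nu\|_\Gamma\le\delta$ and $\theta(\nu)\ge\omega(\delta)/2$. Let $\|\mu\|_\beta\le L/2$ and $c=\min(L,\sigma)/2$. The sample laws under $\mu$ and $\mu+c\nu$ have Kullback–Leibler divergence $nc^2\|\nu\|_\Gamma^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

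The two targets differ by at least $c\,\omega(\delta)/2$. Under one of the two laws, any estimator errs by at least half this amount with probability at least $3/8$. Under $\mu$, any valid interval contains both targets with probability at least $1-2\alpha-1/4\ge1/4$. ∎

**Proof of Corollary 2.** Suppose that $\tau(x)$ is identified $\pi$-almost everywhere. Let $\|\nu_j\|_\beta\le1$ and $\|\nu_j\|_\Gamma\to0$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^1$ to some $\nu$ with $\|\nu\|_\beta\le1$ that vanishes on $\Gamma$. Identification gives $\theta(\nu)=0$. Hence $\omega(\delta)\to0$ as $\delta\to0$, and Theorem 5(b) applies.

Otherwise, by Theorem 1, $\pi$ charges $Q(J)$ for some open interval $J$ on which $Q$ is $C^\beta$. Take $g_0$ as in the proof of Theorem 1 with $\int g_0'\,d\pi>0$. A multiple of $g_0(x)-g_0(Q(u))$ shows that $\omega(0)>0$, and the two-point argument of Theorem 5(c) applies. ∎

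### Section IV (Proofs for Sections 5.2 and 5.3)

For an interval $I\subset[0,1]$, let $\Gamma_I=\{(Q(u),u):u\in I\}$ and
$$\langle\nu\rangle_I^2=\frac1{|I|}\int_I\nu(Q(u),u)^2\,du .$$
The next lemma is a local Markov inequality. Inequalities of this type are classical in the theory of function spaces on irregular sets (Jonsson and Wallin, 1984).

**Lemma 2.** *Let $Q$ be $\gamma$-rough. For every interval $I\subset[0,1]$ of length $h$ and every polynomial $P(x,u)$ of degree at most $k$,*
$$\sup_{\Gamma_I}|P|+h^\gamma\sup_{\Gamma_I}|\partial_1P|\lesssim\langle P\rangle_I .$$

*Proof.* Let $\mathcal K$ be the set of $m$ times continuously differentiable functions $\varphi$ on $[0,1]$ such that $\varphi^{(j)}(0)=0$ for $0\le j\le m$ and
$$|J|^{\gamma-m}/K\le\operatorname{osc}_J\varphi^{(m)}\le K|J|^{\gamma-m}\quad\text{for all intervals }J\subset[0,1].$$
By the Arzelà–Ascoli theorem, $\mathcal K$ is compact under uniform convergence of the derivatives up to order $m$. Since $\gamma-m<1$, every member of $\mathcal K$ is nowhere $C^\infty$.

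No nonzero polynomial $R(v,z)$ vanishes on the graph of a member $\varphi$ of $\mathcal K$. Otherwise, take such an $R$ of least degree. If $\partial_2R\equiv0$, then $R$ is a polynomial in $v$ that vanishes on $[0,1]$, so $R=0$. If not, minimality of the degree shows that $\partial_2R\neq0$ at some interior point of the graph. The implicit function theorem then makes $\varphi$ smooth near that point, which is impossible.

Consider polynomials $R$ of degree at most $km$ whose largest coefficient has absolute value one. The map $(R,\varphi)\mapsto\int_0^1R(v,\varphi(v))^2dv$ is continuous and positive on a compact set, so it has a positive minimum. Since $|\varphi|\le K$, every $R$ of degree at most $km$ therefore satisfies, uniformly in $\varphi\in\mathcal K$,
$$\sup_v|R(v,\varphi(v))|+\sup_v|\partial_2R(v,\varphi(v))|\lesssim\Big(\int_0^1R(v,\varphi(v))^2dv\Big)^{1/2}.$$

Let $I=[l,l+h]$ and $Q_l(y)=\sum_{j\le m}Q^{(j)}(l)y^j/j!$. By Definition 2, the function
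$$\varphi(v)=h^{-\gamma}\{Q(l+hv)-Q_l(hv)\}$$
belongs to $\mathcal K$. Apply the preceding inequality to $R(v,z)=P(Q_l(hv)+h^\gamma z,\ l+hv)$. On the graph of $\varphi$, the values of $R$ and $\partial_2R$ are those of $P$ and $h^\gamma\partial_1P$ on $\Gamma_I$. ∎

**Proof of Theorem 6.** For (a) and (b), let $\|\nu\|_\beta\le1$ and $\|\nu\|_\Gamma\le\delta\le1$. Let $P$ be the Taylor polynomial of $\nu$ of degree $k$ at a point of $\Gamma_I$. Since $\Gamma_I$ has diameter $\lesssim|I|$, on $\Gamma_I$ we have $|\nu-P|\lesssim|I|^\beta$ and $|\partial_1\nu-\partial_1P|\lesssim|I|^{\beta-1}$. Applying Lemma 2 to $P$ and to $\partial_1P$ gives, respectively,
$$\sup_{\Gamma_I}|\partial_1\nu|\lesssim|I|^{-\gamma}\langle\nu\rangle_I+|I|^{\beta-\gamma},\tag{S5}$$
$$\sup_{\Gamma_I}|\partial_1\nu|\lesssim\langle\partial_1\nu\rangle_I+|I|^{\beta-1}.\tag{S6}$$

*(a) Upper bound.* Let $\pi$ be the point mass at $x_0$. Put
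$$t=\delta^{2p},\qquad h=t^{1/(\beta-\gamma)},\qquad b=t^{1/(\beta-1)}.$$
Then $h\le b\le1$. Since $1/(2p)=\beta/(\beta-\gamma)+1/(2\beta-2)$, we also have $th^\gamma b^{1/2}=\delta$.

Let $J\subset[0,1]$ be an interval of length $b$ containing $F(x_0)$. Cut it into equal cells of length between $h/2$ and $h$. Squaring (S5) and averaging over the cells gives
$$\langle\partial_1\nu\rangle_J\lesssim h^{-\gamma}\langle\nu\rangle_J+h^{\beta-\gamma}\le h^{-\gamma}b^{-1/2}\delta+t=2t .$$
Now (S6) on $J$ gives $|\theta(\nu)|\lesssim t$.

*(a) Lower bound.* Keep $t$, $h$ and $b$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi'(0)=1$. With $G$ from Lemma 1, put
$$g_0(x)=b^\beta\chi\{(x-x_0)/b\},\qquad\nu(x,u)=g_0(x)-g_0(G(u)).$$
Then $\theta(\nu)=t$ and $\|g_0\|_\beta\lesssim1$.

To bound the second term, let $\tilde G(v)=\{G(bv)-x_0\}/b$ on $[0,1/b]$. Its first derivative is bounded, and the $(\beta-k)$-Hölder constant of $\tilde G^{(k)}$ is $\lesssim b^{\beta-1}h^{\gamma-\beta}=1$. On each unit interval, the Taylor polynomial of $\tilde G'$ of degree $k-1$ is therefore bounded, and hence so are its coefficients. Thus all derivatives of $\tilde G$ of orders $1,\dots,k$ are bounded, and the chain rule gives $\|\chi\circ\tilde G\|_\beta\lesssim1$. Since $g_0(G(u))=b^\beta\chi\{\tilde G(u/b)\}$, we get $\|\nu\|_\beta\lesssim1$.

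On $\Gamma$ we have $|\nu|\le\|g_0'\|_\infty\|Q-G\|_\infty\lesssim th^\gamma$. Moreover $\nu(Q(u),u)=0$ unless $|Q(u)-x_0|\le b+\|Q-G\|_\infty$, which restricts $u$ to a set of measure $\lesssim b$. Thus $\|\nu\|_\Gamma\lesssim th^\gamma b^{1/2}=\delta$. We conclude that $\omega(\delta)\asymp\delta^{2p}$.

*(b)* Cut $[0,1]$ into equal cells $I$ of length between $\delta^{1/\beta}/2$ and $\delta^{1/\beta}$. The Cauchy–Schwarz inequality gives $\sum_I|I|\langle\nu\rangle_I\le\delta$. For any $\pi$, we have $|\theta(\nu)|\le\sum_I\pi(Q(I))\sup_{\Gamma_I}|\partial_1\nu|$, so (S5) yields
$$\omega(\delta)\lesssim\delta^{1-\gamma/\beta}\max_I\frac{\pi(Q(I))}{|I|}.\tag{S7}$$
Under the assumption of (b), the maximum is at most $K^2$. Lemma 1 gives the matching lower bound, and $1-\gamma/\beta=2q$.

*(c)* Let $\|\nu\|_\beta\le1$ and $\|\nu\|_\Gamma\le\delta$. The function $N(u)=\nu(Q(u),u)$ has bounded $\beta$-Hölder norm on each side of $u_0$. Compare it with its Taylor polynomial on a one-sided interval of small length $h$. Equivalence of norms on polynomials gives
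$$|N'(u_0\pm)|\lesssim h^{-3/2}\delta+h^{\beta-1}.$$
Take $h\asymp\delta^{2/(2\beta+1)}$. Formula (3.1), applied to $\nu$, gives $|\theta(\nu)|\lesssim h^{\beta-1}$. The function $\nu(x,u)=h^\beta\chi\{(x-Q(u_0))/h\}$ has $\|\nu\|_\beta\lesssim1$ and $\|\nu\|_\Gamma\lesssim\delta$, and attains this order.

Put $\delta=n^{-1/2}$ in each case. All the functions used for lower bounds are additive, and a constant can be moved between the two summands to ensure that $\mathbb E\epsilon=0$. The two-point argument of Theorem 5(c) therefore applies within NPGEMs. ∎

**Proof of Theorem 7.** Sums run over $\mathcal D_2$. Put $C_n=-n^{-1}\sum_i\log g'(X_i)$ and $r_i=g'(X_i)/\tilde\tau(X_i)$. Since $S\theta=n^{-1}\sum_ir_i$,
$$C_n=\hat C_{X\to Y}+S(\hat\theta-\theta)+R_n,\qquad R_n=\frac1n\sum_i(r_i-1-\log r_i).\tag{S8}$$
Both $g'$ and $\tilde\tau$ lie in $[1/L,L]$. Taylor's theorem for the logarithm therefore gives
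$$0\le R_n\le\frac{L^2}{2n}\sum_i\{\tilde\tau(X_i)-g'(X_i)\}^2.\tag{S9}$$

*Coverage.* We use three events, each of probability at least $1-\alpha$. First, Hoeffding's inequality gives $|C_n-C_{X\to Y}|\le\Delta-S\ell$. Second, Theorem 5(a), applied conditionally on $\mathcal D_1$, gives $|\hat\theta-\theta|\le\ell$.

For the third, let $\hat w(x)$ be the weights computed from $\mathcal D_1$ at $x$, and let $N(x)$ be the corresponding noise sum in (S2). Put $a(x)=\sigma\sqrt{2/\alpha}\,\|\hat w(x)\|$. With probability at least $1-\alpha/2$, the sample $\mathcal D_1$ has $\sqrt nD\le d$. In that case, for all $x$,
$$|\tilde\tau(x)-g'(x)|\le|N(x)|+\{\ell_1(x)-a(x)\}.$$
By Markov's inequality given all exposures, $\sum_iN(X_i)^2\le\sum_ia(X_i)^2$ with probability at least $1-\alpha/2$. When both hold, $\sum_i\{\tilde\tau(X_i)-g'(X_i)\}^2\le2\sum_i\ell_1(X_i)^2$, because $0\le a\le\ell_1$. Then (S9) gives $R_n\le L^2n^{-1}\sum_i\ell_1(X_i)^2$. Combining the three events with (S8) proves coverage.

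*Upper bounds.* Theorems 5(b) and 6(a) hold uniformly in $x$, and the two halves are independent. Hence $\mathbb ER_n$ and $\mathbb E\,n^{-1}\sum_i\ell_1(X_i)^2$ are $\lesssim n^{-2p}$. Moreover $2p\ge q$, because $2\beta(\beta-1)\ge\beta-\gamma$.

Now let $D$ and $T$ refer to $\mathcal D_2$, and let $\delta=n^{-1/2}$. The cells in (S7) have length at least $\delta/2$, so
$$\pi(Q(I))\le L^2(|I|+2D)\le4L^2T|I| .$$
Thus the modulus for this random $\pi$ satisfies $\omega(\delta)\lesssim Tn^{-q}$. By (S4), applied conditionally on $\mathcal D_1$, we get $\mathbb E|\hat\theta-\theta|+\mathbb E\ell\lesssim n^{-q}$. Since $S\le L$ and $\mathbb E|C_n-C_{X\to Y}|\lesssim n^{-1/2}$, both upper bounds follow.

*Lower bound.* Take $h=n^{-1/(2\beta)}$ and $G$ from Lemma 1. With normal errors, compare
$$\mu_0(x,u)=x,\qquad \mu_1(x,u)=x+c\,n^{-q}\{x-G(u)\}.$$
For a small constant $c>0$, both are NPGEMs in the stated class, and their sample laws have Kullback–Leibler divergence at most $1/8$. Their coefficients are $0$ and $-\log(1+cn^{-q})$. The two-point argument of Theorem 5(c) completes the proof. ∎
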